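# Parallel Markov Chain Score Ascent: A Short Proof of the Mixing and Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Markov chain score ascent (pMCSA) minimizes the inclusive Kullback-Leibler (KL) divergence using gradients averaged over $N$ Markov chains. The main theorem of Kim et al. (2022) bounds its mixing rate and the second moment of its gradient. Their proof uses six lemmas, an ergodicity theorem, and the exact multi-step law of the sampler. We give a self-contained half-page proof, with better constants, in which both bounds come from one mixture identity. The printed statement needs a correction: its geometrically decaying remainder is false conditionally on the previous iteration, as we show by example. We prove the decay in expectation for a fixed parameter, which is the case covered by the original bias lemma. We then extend it to the running algorithm with small or vanishing stepsizes and a uniformly continuous score.

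## 1 Introduction

Variational inference replaces a posterior $\pi$ by a tractable density $q_\lambda$. When the fit is measured by the inclusive divergence $d_{\mathrm{KL}}(\pi\,\|\,q_\lambda)$, the gradient is an expectation under $\pi$ itself. Naesseth et al. (2020) and Ou and Song (2020) estimate it with a Markov chain that runs alongside the optimizer.

Kim et al. (2022) placed these methods in a common framework and introduced pMCSA, which advances $N$ chains by one step per iteration. Their Theorem 4, the guarantee for this method, has two parts: geometric mixing at a rate $r<1$, and a second-moment bound whose variance term is $\mathcal O(1/N)$ uniformly in $r$. The proof treats mixing, variance, and bias separately. For the variance, it relies on the transition formula of Smith and Tierney (1996).

This paper shows that a classical observation suffices. After $k$ steps, the law of each chain is a mixture that gives weight $1-r^k$ to $\pi$. Multiplying the $N$ mixtures gives the mixing bound. Averaging them controls the mean of the gradient, and independence alone controls its variance.

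**Contribution Summary**

- ❶ We prove the mixing, variance, and second-moment bounds from the definition of the sampler, under the original assumptions and with smaller constants (**Theorem 1**).
- ❷ We show that the printed conditional form of the second-moment bound is false, so the statement has to be corrected (**Proposition 1**).
- ❸ We recover the printed right-hand side, in expectation, when the parameter moves slowly (**Theorem 2**).

Theorem 1 and its proof in Appendix A.1 replace the whole original argument. They do not depend on the other two results.

## 2 Background

### 2.1 Inclusive KL Minimization with Parallel Chains

**Score and Proposal.** All densities are taken with respect to a fixed measure on a standard Borel space $\mathcal Z$. For $\lambda\in\Lambda\subseteq\mathbb R^D$, write

$$
s(\lambda;z)=\nabla_\lambda\log q_\lambda(z),\qquad \mu(\lambda)=\mathbb E_{z\sim\pi}\,s(\lambda;z).
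$$

Proposals come from the defensive mixture $\bar q_\lambda=\alpha q_\lambda+(1-\alpha)\nu$, where $\nu$ is a fixed density and $0<\alpha\le1$. The importance weight is $w_\lambda=\pi/\bar q_\lambda$.

**Independent Metropolis-Hastings.** The independent Metropolis-Hastings (IMH) kernel is

$$
K_\lambda(z,dy)=a_\lambda(z,y)\,dy+\rho_\lambda(z)\,\delta_z(dy),
\qquad
a_\lambda(z,y)=\min\Big\{\bar q_\lambda(y),\ \frac{\pi(y)}{w_\lambda(z)}\Big\}.
\tag{1}
$$

Here $\rho_\lambda(z)=1-\int a_\lambda(z,y)\,dy$ is the rejection probability. If $\pi(z)=0$, the second entry of the minimum is read as $+\infty$.

**Algorithm Description.** The state $\eta=(z^{(1)},\dots,z^{(N)})$ moves by the kernel $P_\lambda=K_\lambda^{\otimes N}$, whose target is $\Pi=\pi^{\otimes N}$. Set

$$
g(\lambda,\eta)=-\frac1N\sum_{n=1}^N s(\lambda;z^{(n)}).
$$

Given deterministic stepsizes $\gamma_t\ge0$, pMCSA iterates

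$$
\eta_t\sim P_{\lambda_{t-1}}(\eta_{t-1},\cdot),\qquad
g_t=g(\lambda_{t-1},\eta_t),\qquad
\lambda_t=\lambda_{t-1}-\gamma_t g_t .
$$

The iterates are understood to lie in $\Lambda$. We write $\mathcal F_t$ for the history through iteration $t$ and put $\mu_t=\mu(\lambda_{t-1})$. Norms are Euclidean, $\mathbb V X=\mathbb E\|X-\mathbb EX\|^2$, and $d_{\mathrm{TV}}(p,p')=\sup_A|p(A)-p'(A)|$.

### 2.2 Technical Assumptions

The following are the two hypotheses of Theorem 4 of Kim et al. (2022).

**Assumption 1** (Bounded weight). There is $w^*<\infty$ with $\pi(z)\le w^*\bar q_\lambda(z)$ for all $\lambda$ and $z$. We set $r=1-1/w^*\in[0,1)$.

**Assumption 2** (Bounded score). There is $L>0$ such that the score exists and $\|s(\lambda;z)\|\le L$ for all $\lambda$ and $z$.

Under these assumptions, that theorem asserts

$$
d_{\mathrm{TV}}\big(P_\lambda^k(\eta,\cdot),\Pi\big)\le C(N)\,r^k
\tag{2}
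$$

for a finite constant $C(N)$, together with

$$
\mathbb E\big[\|g_t\|^2\,\big|\,\mathcal F_{t-1}\big]\le\frac{(1+r)L^2}{N}+\mathcal O(r^t)+\|\mu_t\|^2 .
\tag{3}
$$

## 3 Parallel Markov Chain Score Ascent

### 3.1 Mixing Rate and Gradient Variance

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\lambda\in\Lambda$, $\eta\in\mathcal Z^N$, and $k\ge1$,*

$$
d_{\mathrm{TV}}\big(P_\lambda^k(\eta,\cdot),\Pi\big)\le1-(1-r^k)^N\le Nr^k .
\tag{4}
$$

*Moreover, if $\eta'\sim P_\lambda^k(\eta,\cdot)$, then $g=g(\lambda,\eta')$ satisfies*

$$
\mathbb Vg\le\frac{L^2}{N}
\qquad\text{and}\qquad
\mathbb E\|g\|^2\le\frac{L^2}{N}+L^2r^k+\|\mu(\lambda)\|^2 .
\tag{5}
$$

*Proof.* See Appendix A.1.

**Discussion.** Inequality (4) gives (2) with $C(N)=N$. Taking $k=t$ in (5) bounds the second moment after $t$ transitions at a fixed parameter by the right-hand side of (3). The factor $1+r$ is removed, and the remainder is explicit.

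Taking $k=1$ gives a statement about the running algorithm, because $\lambda_{t-1}$ and $\eta_{t-1}$ are fixed given $\mathcal F_{t-1}$. For arbitrary stepsizes,

$$
\mathbb V[g_t\mid\mathcal F_{t-1}]\le\frac{L^2}{N},
\qquad
\mathbb E\big[\|g_t\|^2\,\big|\,\mathcal F_{t-1}\big]\le\frac{L^2}{N}+L^2r+\|\mu_t\|^2 .
\tag{6}
$$

In particular, the variance reduction that motivates pMCSA holds as Kim et al. claim, whatever the value of $w^*$.

**Sharpness.** The first inequality in (4) can be an equality. Suppose that $\pi$ has no atoms and all chains start at a point $z^*$ with $w_\lambda(z^*)=w^*$. Then $\rho_\lambda(z^*)=r$ by (1), so with probability $1-(1-r^k)^N$ some chain has never moved. Under $\Pi$, the probability that some coordinate equals $z^*$ is zero.

### 3.2 Comparison of the Proofs

**Table 1:** Ingredients and conclusions.

| | Kim et al. (2022) | Appendix A.1 |
|---|---|---|
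| Imported results | Smith-Tierney formula, IMH ergodicity theorem | none |
| Auxiliary lemmas | six | none |
| Mixing bound | $Nr^k$ | $1-(1-r^k)^N$ |
| Variance bound | $(1+r)L^2/N$ | $L^2/N$ |
| Remainder after $k$ steps | $\mathcal O(r^k)$, via a bias bound with a factor $N\sqrt D$ | $L^2r^k$ |

Three of the six lemmas extract estimates from the Smith-Tierney formula. They are unnecessary here, since a vector of norm at most $L$ has variance at most $L^2$ under any law. The other three concern product measures, bias, and the expansion of the second moment. The mixture identity replaces them.

## 4 Demystifying the Conditional Gradient Bound

The conditional bound (6) has $r$ where (3) has $r^t$. The original proof obtains $r^t$ by applying a $t$-step bias estimate to the bias conditional on $\mathcal F_{t-1}$. However, only one transition remains random after that conditioning. No other argument can justify this step.

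**Proposition 1.** *Fix any $\alpha\in(0,1]$. Both models below have $\Lambda=\mathbb R$, satisfy Assumptions 1 and 2, and have a score that is Lipschitz in $\lambda$ uniformly in $z$.*

**(i)** *There is a model with $L=1$ and $\mu\equiv0$ such that, for every $N$ and every schedule with $0\le\gamma_t\le1/4$, almost surely*

$$
\mathbb E[g_t^2\mid\mathcal F_{t-1}]\ge(\alpha/28)^2\quad\text{for infinitely many }t.
$$

**(ii)** *For every $N\ge2$, there are a model with $L=4$ and $w^*\le4$, an initialization, and a constant stepsize such that*

$$
|\mu_t|\le1/N\quad\text{and}\quad\mathbb E\,g_t^2\ge(1/2-1/N)^2\qquad\text{for all }t\ge2 .
$$

*Proof.* See Appendix A.2.

**Discussion.** In (i), the right-hand side of (3) is at most $2/N+\mathcal O(r^t)$. Hence (3) fails once $N>2(28/\alpha)^2$, even if the implied constant may be random. The example includes a fixed parameter ($\gamma_t=0$) and vanishing stepsizes.

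Part (ii) shows that taking expectations does not repair (3) for arbitrary stepsizes. With $N=200$, the expected left-hand side exceeds $0.24$ for all $t\ge2$, while the expected right-hand side is eventually below $0.17$.

## 5 Parallel Markov Chain Score Ascent with a Moving Parameter

Proposition 1 points to two changes for the running algorithm: take expectations, and restrict the stepsizes. Together with continuity of the score, they suffice.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\Lambda$ be convex. Suppose that*

$$
\|s(\lambda;z)-s(\lambda';z)\|\le\omega(\|\lambda-\lambda'\|)\quad\text{for all }\lambda,\lambda',z,
$$

*where $\omega$ is nondecreasing and $\omega(0+)=0$. There is $\bar\gamma>0$, depending only on $N,L,r,\omega$, such that if all $\gamma_t\le\bar\gamma$, then*

$$
\mathbb E\|g_t\|^2\le\frac{(1+r)L^2}{N}+L^2r^t+\mathbb E\|\mu_t\|^2\qquad\text{for all }t\ge1 .
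\tag{7}
$$

*If $\gamma_t\le\bar\gamma$ only for large $t$, in particular if $\gamma_t\to0$, then (7) holds with $\mathcal O(r^t)$ in place of $L^2r^t$. The implied constant may then depend on the schedule.*

*Proof.* See Appendix A.3.

**Discussion.** Theorem 1 improves the variance term of (3) by $rL^2/N$. Theorem 2 uses this margin to absorb the error caused by the motion of the parameter.

## 6 Related Works

**Analysis of pMCSA.** The algorithm, the assumptions, and the form of the bounds are due to Kim et al. (2022). Theirs is the only earlier argument for the theorem that we know of. We keep their use of independence to add the variances of the chains.

**Minorization of IMH.** The mixture identity in Appendix A.1 is not new. It is the argument of Doeblin (1938), with the target as the minorizing measure. For IMH, the resulting rate appears in Tierney (1994) and Mengersen and Tweedie (1996).

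The closest treatments are those of Holden et al. (2009), who explain convergence by the chain jumping to $\pi$ and retaining that law, and Wang (2022). Wang writes down the mixture at a point of maximal weight and proves the one-chain version of our sharpness remark. Bertholom et al. (2026) extend such exact rates to multiple-try samplers. Bounding a law below by a multiple of its target is also the idea behind separation distance (Aldous and Diaconis, 1987). Our simplification is to keep the mixture until both bounds have been read off, instead of first passing to total variation.

**Adaptive MCMC.** The proof of Theorem 2 follows Roberts and Rosenthal (2007), who couple an adaptive chain to a copy whose kernel is frozen over a window. They also give examples in which unrestricted adaptation destroys convergence, and Proposition 1(ii) is in that spirit. Adaptive IMH with defensive proposals was analyzed by Andrieu and Moulines (2006).

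## 7 Discussions

The fixed-parameter guarantees for pMCSA use two properties of the kernel: it preserves $\pi$, and it dominates $(1-r)\pi$. Theorem 1 therefore holds for parallel copies of any kernel with these properties.

**Limitations.** We do not prove (3) as printed, because it is false. Its valid forms are (5), (6), and (7), and the last has additional hypotheses. Proposition 1(ii) shows that the stepsize restriction cannot be dropped, but we make no such claim for convexity or continuity.

The distinction matters for optimization results that require an almost sure conditional second-moment bound, such as those of Duchi et al. (2012). Of the three forms, only (6) supplies one for the running algorithm, and its term $L^2r$ does not shrink with $N$. Finally, we retain the restrictive bounded-score assumption, and we do not revisit the analyses that Kim et al. give of earlier methods.

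## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix $\lambda$ and drop it from the notation.

**The Mixture Identity.** The function $\pi(z)a(z,y)=\min\{\pi(z)\bar q(y),\,\pi(y)\bar q(z)\}$ is symmetric, so $\pi K=\pi$. By Assumption 1, both entries of the minimum in (1) are at least $\pi(y)/w^*$, so

$$
K(z,\cdot)\ge(1-r)\pi\quad\text{for every }z.
\tag{8}
$$

We claim that there are probability measures $\xi_{k,z}$ with

$$
K^k(z,\cdot)=(1-r^k)\,\pi+r^k\,\xi_{k,z}.
\tag{9}
$$

Since $K^k(z,\cdot)$ has mass one, (9) is equivalent to $K^k(z,\cdot)\ge(1-r^k)\pi$. For $k=1$ this is (8). If it holds for $k$, then

$$
K^{k+1}(z,\cdot)=(1-r^k)\pi+r^k\xi_{k,z}K\ge(1-r^k)\pi+r^k(1-r)\pi=(1-r^{k+1})\pi .
$$

**Mixing Rate.** Multiplying (9) over the $N$ chains gives $P^k(\eta,\cdot)\ge(1-r^k)^N\Pi$. Thus, for every measurable $A\subseteq\mathcal Z^N$,

$$
\Pi(A)-P^k(\eta,A)\le1-(1-r^k)^N\le Nr^k .
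$$

Applying this also to the complement of $A$ proves (4).

**Gradient Bound.** The vector $g$ is the average of $N$ independent vectors of norm at most $L$, so $\mathbb Vg\le L^2/N$. Averaging (9) over the chains gives

$$
-\mathbb Eg=(1-r^k)\mu+r^kv,
\qquad
v=\frac1N\sum_{n=1}^N\int s\,d\xi_{k,z^{(n)}},
\qquad \|v\|\le L .
$$

By convexity of the squared norm,

$$
\mathbb E\|g\|^2=\mathbb Vg+\|\mathbb Eg\|^2\le\frac{L^2}{N}+(1-r^k)\|\mu\|^2+r^kL^2 ,
$$

which implies (5). ∎

### A.2 Proof of Proposition 1

Write $K_\lambda f(z)=\int f(y)K_\lambda(z,dy)$. For a scalar parameter and $\lambda=\lambda_{t-1}$, Jensen's inequality gives

$$
\mathbb E[g_t^2\mid\mathcal F_{t-1}]\ge\Big(\frac1N\sum_{n=1}^N\big(K_\lambda s(\lambda;\cdot)\big)(z_{t-1}^{(n)})\Big)^2 .
\tag{10}
$$

**Part (i).** Let $\mathcal Z$ be the circle, with angles in radians and densities taken with respect to the uniform probability measure. Set $\pi=\nu=1$ and $q_\lambda(z)=1+\frac12\cos(z-\lambda)$. Then

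$$
\bar q_\lambda(z)=1+\frac\alpha2\cos(z-\lambda),
\qquad
s(\lambda;z)=\frac{\sin(z-\lambda)}{2+\cos(z-\lambda)} .
$$

The weights are at most $2$, and the score is Lipschitz and bounded by $1$. It is odd in $z-\lambda$, so $\mu\equiv0$.

The function $a_\lambda(z,y)=\min\{\bar q_\lambda(y),\bar q_\lambda(z)\}$ is even in $y-\lambda$. Accepted moves therefore contribute nothing to the mean score, and

$$
\big(K_\lambda s(\lambda;\cdot)\big)(z)=\rho_\lambda(z)\,s(\lambda;z).
$$

Suppose that $z-\lambda$ lies in the arc $I=[1.6,\,2.6]$, on which $\cos\le0$ and $\sin\ge1/2$. Then $s(\lambda;z)\ge1/4$ and $\bar q_\lambda(z)\le1$. The positive part of the cosine has mean $0.318\ldots$ on the circle, so

$$
\rho_\lambda(z)=\int\big(\bar q_\lambda(y)-\bar q_\lambda(z)\big)_+\,dy\ge\frac\alpha2\int(\cos y)_+\,dy\ge\frac\alpha7 .
$$

Hence the mean score after one transition from $z$ is at least $\alpha/28$.

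Let $A_t$ be the event that $z_t^{(n)}-\lambda_{t-1}$ lies in the arc $[1.85,\,2.35]$ for every $n$. This arc has probability greater than $1/13$ under $\pi$, so (8) gives $\mathbb P(A_t\mid\mathcal F_{t-1})\ge26^{-N}$. The probability that $\ell$ given consecutive events all fail is at most $(1-26^{-N})^\ell$. Thus $A_t$ occurs infinitely often almost surely.

Since $|\lambda_t-\lambda_{t-1}|\le1/4$, on $A_t$ we have $z_t^{(n)}-\lambda_t\in I$ for every $n$. By (10), $\mathbb E[g_{t+1}^2\mid\mathcal F_t]\ge(\alpha/28)^2$ on $A_t$.

**Part (ii).** We construct a model in which the parameter records the states occupied by the chains. Let $S=\{1,\dots,2N\}$ and $\mathcal Z=S\cup\{0\}$, and let $\pi$ be uniform on $S$. Put

$$
b(z)=(N+1)^z,\qquad M=(N+1)^{2N+1},\qquad c(\eta)=\sum_{n=1}^Nb(z^{(n)})<M\quad(\eta\in S^N).
$$

The digits of $c(\eta)$ in base $N+1$ determine the occupied states, of which there are at most $N$. For each integer $0\le j<M$, we can therefore choose $h_j:S\to\{-1,1\}$ with $\sum_zh_j(z)=0$, such that $h_j=1$ on the occupied states whenever $j=c(\eta)$. Define

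$$
u_j(z)=h_j(z)+\frac{b(z)-j/N}{M},
$$

so that $|u_j-h_j|\le1/N$ and $|u_j|\le2$. Extend $u_j$ to all $j\in\mathbb Z$ with period $M$.

Choose a smooth $\psi$ supported in $[-\frac14,\frac14]$ with $\psi(0)=0$, $\psi'(0)=1$, and $|\psi'|\le1$. In particular, $|\psi|\le1/4$. Set

$$
q_\lambda(z)=\frac1{4N}\Big(1+\sum_{j\in\mathbb Z}\psi(\lambda-j)\,u_j(z)\Big)\quad(z\in S),
\qquad
q_\lambda(0)=1-\sum_{z\in S}q_\lambda(z),
$$

and take $\nu=q_0$. At most one term of the sum over $j$ is nonzero. For $z\in S$ we have $q_\lambda(z)\in[\frac1{8N},\frac3{8N}]$ and $|\partial_\lambda q_\lambda(z)|\le\frac1{2N}$. It follows that $q_\lambda(0)\ge1/4$ and $|\partial_\lambda q_\lambda(0)|\le1$. The weights and scores are thus bounded by $4$. The score is smooth and periodic in $\lambda$, hence Lipschitz.

At an integer $\lambda\equiv j\pmod M$ and for $z\in S$,

$$
s(\lambda;z)=u_j(z),\qquad K_\lambda(z,\cdot)=\tfrac12\pi+\tfrac12\delta_z .
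$$

Start from $\lambda_0=0$ and any $\eta_0\in S^N$, and take $\gamma_t=NM$. If $\lambda_{t-1}$ is an integer congruent to $j\in\{0,\dots,M-1\}$, then

$$
\lambda_t=\lambda_{t-1}+M\sum_{n=1}^Nh_j(z_t^{(n)})+c(\eta_t)-j\equiv c(\eta_t)\pmod M .
$$

By induction, all the $\lambda_t$ are integers and the chains stay in $S$.

For $t\ge2$, the score used at iteration $t$ is therefore $u_j$ with $j=c(\eta_{t-1})$. The function $h_j$ has mean zero under $\pi$ and equals $1$ at every $z_{t-1}^{(n)}$. Hence $|\mu_t|\le1/N$ and $K_{\lambda_{t-1}}u_j(z_{t-1}^{(n)})\ge1/2-1/N$ for every $n$. Apply (10) and take expectations. ∎

### A.3 Proof of Theorem 2

If $r=0$, the result follows from (6) for any stepsizes. Assume $r>0$. Choose an integer $m\ge1$ and then $\delta>0$ such that

$$
r^m\le\frac r{2N},
\qquad
NmL^3\delta+4L\,\omega(\delta)\le\frac{rL^2}{2N},
\tag{11}
$$

and set $\bar\gamma=\delta/(mL)$. Fix $t$, put $k=\min\{t,m\}$, condition on $\mathcal F_{t-k}$, and write $\lambda=\lambda_{t-k}$. Since $\|g_j\|\le L$, all of $\lambda_{t-k},\dots,\lambda_{t-1}$ lie within $\delta$ of $\lambda$.

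**Nearby Kernels.** Let $\lambda'\in\Lambda$ satisfy $\|\lambda'-\lambda\|\le\delta$. Assumption 2 and the mean value theorem give

$$
e^{-L\delta}q_\lambda\le q_{\lambda'}\le e^{L\delta}q_\lambda .
$$

The same inequalities hold for $\bar q$, and by (1) for $a$. If $z\notin A$, then $K_\lambda(z,A)=\int_Aa_\lambda(z,y)\,dy$, and so

$$
|K_\lambda(z,A)-K_{\lambda'}(z,A)|\le1-e^{-L\delta}\le L\delta .
$$

Taking complements covers the sets containing $z$. Thus $d_{\mathrm{TV}}(K_\lambda(z,\cdot),K_{\lambda'}(z,\cdot))\le L\delta$.

**Freezing the Parameter.** Run $N$ auxiliary chains from $\eta_{t-k}$ for $k$ steps with the fixed kernel $K_\lambda$. At each step, couple each auxiliary transition maximally with the corresponding true transition, independently across chains given the joint past. The auxiliary endpoint $\tilde\eta$ has law $P_\lambda^k(\eta_{t-k},\cdot)$.

A pair that still agrees separates with probability at most $L\delta$ per step. Hence $\tilde\eta\ne\eta_t$ with probability at most $NmL\delta$. Since $0\le\|g\|^2\le L^2$, Theorem 1 yields

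$$
\mathbb E\big[\|g(\lambda,\eta_t)\|^2\,\big|\,\mathcal F_{t-k}\big]\le\frac{L^2}N+L^2r^k+\|\mu(\lambda)\|^2+NmL^3\delta .
$$

**Gradient Bound.** Replacing $\lambda$ by $\lambda_{t-1}$ changes each of $\|g(\lambda,\eta_t)\|^2$ and $\|\mu(\lambda)\|^2$ by at most $2L\omega(\delta)$. Taking expectations,

$$
\begin{aligned}
\mathbb E\|g_t\|^2-\mathbb E\|\mu_t\|^2
&\le\frac{L^2}N+L^2r^t+L^2r^m+NmL^3\delta+4L\omega(\delta)
&&\text{since } r^k\le r^t+r^m\\
&\le\frac{(1+r)L^2}N+L^2r^t
&&\text{by (11).}
\end{aligned}
$$

This is (7).

If $\gamma_t\le\bar\gamma$ only for $t>t_0$, the same argument applies for $t\ge t_0+m$. For smaller $t$, use $\|g_t\|^2\le L^2\le L^2r^{-(t_0+m)}r^t$. Thus (7) holds for every $t$ with the remainder $L^2r^{-(t_0+m)}r^t$. ∎
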